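\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newcommand{\bA}{\bm{A}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
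\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exact Asymptotics of Social Learning\\ under Randomized Collaborations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each agent of a network consults a single random neighbor per round, the log-belief ratios are known to grow at the same almost sure rate as under full communication. We determine how this limit is approached. For the sample paths we prove a law of the iterated logarithm with an explicit constant. For the deviation probabilities we prove a formula that is exact up to a factor $1+o(1)$. It holds on every strongly connected network, for every positive confidence weight, and for dependent or discrete data. We also show that the error exponent increases strictly with the confidence weight and always stays below that of full communication.
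\end{abstract}

\section{Introduction}
In non-Bayesian social learning, networked agents identify an unknown hypothesis by alternating between a private Bayesian update and a pooling of beliefs with their neighbors \cite{jadbabaie,nedic,lalitha,book}. Listening to every neighbor in every round can be expensive. \.Inan, Kayaalp, Telatar and Sayed \cite{inan} therefore let each agent listen to \emph{one random neighbor}, while keeping a weight $\alpha\in[0,1)$ on its own belief. Their main theorem states that the log-belief ratio $\bl_{k,i}$ of agent $k$ at time $i$ satisfies
\begin{equation}\label{eq:source}
\tfrac1i\bl_{k,i}\to\ip{\pi}{d}\quad\text{almost surely,}
\end{equation}
where $\pi$ is the Perron vector of the network and $d$ collects the KL divergences. This limit is the same for all $\alpha$ and for the standard algorithm, so it does not reveal what the saving in communication costs or how $\alpha$ should be chosen. A large deviations principle is given in \cite{inan} for $\alpha=0$. The case $\alpha>0$, where the underlying Markov chain lives on a simplex, is left open there.

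The closest later work on random networks is that of Bajovi\'c \cite{bajovic}. It treats symmetric weights and agents with independent, identically distributed data, and gives bounds on the rate function that match in special cases. Finer estimates are available on \emph{fixed} graphs. Huang and Wang \cite{huang} bound the loss due to decentralization by a constant factor. Scala et al.\ \cite{scala} compute this factor for binary Gaussian problems, and Carpentiero et al.\ \cite{carpentiero} obtain the exact asymptotics of the best decentralized rule. On a fixed graph the weight of an old observation settles to a constant. In the present model it stays random, and a rare event can be caused by the choices of neighbors as well as by the data. We strengthen \eqref{eq:source} as follows.
\begin{itemize}
\item[(i)] With finite variances, the extreme fluctuations of $\bl_{k,i}-i\ip{\pi}{d}$ are almost surely $\pm\sigma_\alpha\sqrt{2i\log\log i}$, with an explicit $\sigma_\alpha$ (Theorem~\ref{thm:lil}).
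\item[(ii)] For every $\alpha\in(0,1)$ we find the deviation probabilities up to a factor $1+o(1)$, with an analytic and strictly convex rate function (Theorem~\ref{thm:exact}). No lower bound on the speed of mixing and no non-lattice condition is needed. For thresholds in an interval below $\ip{\pi}{d}$, the only moment condition is that of \eqref{eq:source}, namely finite $d$.
\item[(iii)] The error exponent is \emph{strictly increasing} in $\alpha$ and \emph{strictly smaller} than that of the standard algorithm (Theorem~\ref{thm:mono} and Corollary~\ref{cor:mono}).
\end{itemize}

For (ii) we use the tilting method of Bahadur and Ranga Rao \cite{bahadur} and the spectral method for Markov chains \cite{hh}. Our maps are only nonexpansive, and spectral results for such maps require additional conditions \cite{jiang}. The main new step, Lemma~\ref{lem:key}, shows that independent choices of neighbors force contraction under \emph{every} exponential tilt.

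\section{Notation}
Boldface symbols are random. We write $\Delta$ for the probability simplex in $\R^K$, $e_k$ for its vertices, $\one$ for the all-ones vector, $y(k)$ for the entries of a vector $y$, and $\osc(y)\triangleq\max_ky(k)-\min_ky(k)$. For a left-stochastic matrix $G$, let $\tau(G)\triangleq\frac12\max_{k,\ell}\|Ge_k-Ge_\ell\|_1$ be Dobrushin's coefficient. It is submultiplicative, $\osc(G^Ty)\le\tau(G)\osc(y)$, and $\|Gy\|_1\le\tau(G)\|y\|_1$ when $\ip{\one}{y}=0$. A random variable is \emph{nondegenerate} if it is not almost surely (a.s.) constant. The standard normal distribution function is $\Phi$, and $\iota\triangleq\sqrt{-1}$. The constants $C,c>0$ and $r\in(0,1)$ do not depend on time and may change from line to line.

\section{Problem Formulation}
There are $K\ge2$ agents and a finite set $\Theta$ of hypotheses, of which $\theta^\circ$ is true. At time $i$, agent $k$ observes $\bm\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. The observations are i.i.d.\ over time and may be arbitrarily dependent across agents. Agent $k$ then picks agent $\ell$ with probability $a_{\ell k}$. These choices are independent across agents and time, and independent of the data.

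\begin{assumption}\label{as:net}
The left-stochastic matrix $A\triangleq[a_{\ell k}]$ is irreducible and has a positive diagonal entry, say $a_{11}>0$. All divergences $D_{\rm KL}(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))$ are finite.
\end{assumption}

This is the hypothesis of \eqref{eq:source}, and it is in force throughout. Let $\pi\in\Delta$ solve $A\pi=\pi$.

\subsection{The Algorithm}
Starting from deterministic positive beliefs, an agent $k$ that picks $\ell$ at time $i$ computes \cite{inan}
\begin{align*}
\bm\psi_{k,i}(\theta)&\propto L_k(\bm\xi_{k,i}|\theta)\,\bm\mu_{k,i-1}(\theta),&&\text{(Adapt)}\\
\bm\mu_{k,i}(\theta)&\propto\bm\psi_{k,i}(\theta)^\alpha\,\bm\psi_{\ell,i}(\theta)^{\bar\alpha},&&\text{(Combine)}
\end{align*}
where $\bar\alpha\triangleq1-\alpha$. Fix $\theta\ne\theta^\circ$, and collect
\[
\bl_{k,i}\triangleq\log\frac{\bm\mu_{k,i}(\theta^\circ)}{\bm\mu_{k,i}(\theta)},\qquad
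\bx_{k,i}\triangleq\log\frac{L_k(\bm\xi_{k,i}|\theta^\circ)}{L_k(\bm\xi_{k,i}|\theta)}
\]
in vectors $\bl_i$ and $\bx_i$. Let $\bx$ be a generic copy of $\bx_i$. Since $\E e^{-\bx(k)}\le1$ and $d\triangleq\E\bx$ is finite, $\bx$ is integrable. Let column $k$ of $\bA_i$ be $e_\ell$ when $k$ picks $\ell$ at time $i$. Then
\begin{equation}\label{eq:rec}
\bl_i=\bW_i^T(\bl_{i-1}+\bx_i),\qquad\bW_i\triangleq\alpha I+\bar\alpha\bA_i.
\end{equation}
The \emph{standard algorithm} is \eqref{eq:rec} with $\bW_i=A$.

A \emph{selection} is a value that $\bA_i$ takes with positive probability. A \emph{word} is a nonempty finite sequence of selections, and its \emph{product} is the corresponding value of $\bW_m\cdots\bW_1$. A \emph{path} is a sequence of agents each of which can pick the next. Let $F$ be a selection in which agent $1$ picks itself and every other agent picks its successor on a shortest path to $1$. Put $T\triangleq\alpha I+\bar\alpha F$. Since $F^K=e_1\one^T$, the binomial formula gives
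\begin{equation}\label{eq:tree}
Te_1=e_1,\qquad T^n\to e_1\one^T.
\end{equation}
If the agents are ordered by their distance to $1$, then $T$ is triangular with diagonal $1,\alpha,\dots,\alpha$. So $T$ is invertible when $\alpha>0$.

\section{Analysis of the Sample Paths}
Our first aim is the exact almost sure size of $\bl_{k,i}-i\ip{\pi}{d}$, for any $\alpha\in[0,1)$. The analysis in \cite{inan} reverses the time index. This preserves the law of $\bl_{k,i}$ for each $i$ but not the law of the trajectory, so here we work in forward time. We use absolute probability vectors \cite{touri} and a martingale decomposition in the manner of Gordin \cite{gordin}.

\begin{lemma}\label{lem:v}
We have $\E\tau(\bW_1\cdots\bW_n)\le Cr^n$. The limit $\bv_i\triangleq\lim_n\bW_{i+1}\cdots\bW_{i+n}w$ exists a.s.\ and does not depend on $w\in\Delta$. Moreover $\bv_{i-1}=\bW_i\bv_i$ and $\E\bv_i=\pi$.
\end{lemma}
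\begin{proof}
By \eqref{eq:tree}, $\tau(T^m)<1$ for some $m$, so $\E\tau(\bW_1\cdots\bW_m)<1$. Independence and submultiplicativity give the bound. The compact sets $\bW_{i+1}\cdots\bW_{i+n}\Delta$ decrease with $n$ and their diameters tend to zero a.s., which gives the limit and the recursion. For the mean, take $w=\pi$.
\end{proof}

The vector $d-\ip{\pi}{d}\one$ is orthogonal to $\pi$, so there is a $g$ with $(I-A^T)g=d-\ip{\pi}{d}\one$. Define
\[
\bz_n\triangleq\ip{\bv_{n-1}}{\bx_n-d}+\ip{(\bA_n-A)\bv_n}{g}.
\]

\begin{lemma}\label{lem:dec}
If $\E\|\bx\|_1^p<\infty$ for some $p\ge1$, then for all $k$,
\[
\bl_{k,i}=i\ip{\pi}{d}+\sum_{n=1}^i\bz_n+o(i^{1/p})\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
By \eqref{eq:rec} and Lemma~\ref{lem:v},
\[
\ip{\bv_n}{\bl_n}-\ip{\bv_{n-1}}{\bl_{n-1}}=\ip{\bv_{n-1}}{\bx_n}.
\]
We also have $\ip{\bv_n}{d}-\ip{\pi}{d}=\ip{(I-A)\bv_n}{g}$ and $(I-\bA_n)\bv_n=(\bv_n-\bv_{n-1})/\bar\alpha$. Hence
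\[
\ip{\bv_{n-1}}{\bx_n}=\ip{\pi}{d}+\bz_n+\ip{\bv_n-\bv_{n-1}}{g/\bar\alpha-d}.
\]
The last term telescopes, so $\ip{\bv_i}{\bl_i}=i\ip{\pi}{d}+\sum_{n\le i}\bz_n+O(1)$.

Next, $|\bl_{k,i}-\ip{\bv_i}{\bl_i}|\le\osc(\bl_i)$. Extend the i.i.d.\ sequence $(\bA_n,\bx_n)$ to all integers. Unrolling \eqref{eq:rec} gives $\osc(\bl_i)\le\osc(\lambda_0)+\bu_i$, where
\[
\bu_i\triangleq\sum_{n=-\infty}^i\tau(\bW_n\cdots\bW_i)\osc(\bx_n).
\]
The $\bu_i$ have a common law, and $\E\bu_i^p<\infty$ by Minkowski's inequality and Lemma~\ref{lem:v}. The Borel--Cantelli lemma gives $\bu_i=o(i^{1/p})$ a.s.
\end{proof}

Suppose that $\Sigma\triangleq\Cov(\bx)$ exists. Put $\Gamma\triangleq\Cov(\bA_1^Tg)$ and $V\triangleq\Cov(\bv_0)$. The vector $\bx_n$ is independent of all choices and $\bA_n$ is independent of $\bv_n$, so
\begin{equation}\label{eq:sigma}
\sigma_\alpha^2\triangleq\E\bz_1^2=\tr\big[(\Sigma+\Gamma)(\pi\pi^T+V)\big].
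\end{equation}
Only $V$ depends on $\alpha$. To compute it, let $B\triangleq I-A$ and $\mathsf N(X)\triangleq\E[(\bA_1-A)X(\bA_1-A)^T]$.

\begin{lemma}\label{lem:cov}
$V$ is the unique symmetric solution of
\begin{equation}\label{eq:lyap}
BV+VB^T=\bar\alpha\big[BVB^T+\mathsf N(\pi\pi^T+V)\big]
\end{equation}
with $V\one=0$. Furthermore $V=\sum_{j\ge1}\bar\alpha^jV_j$, where the $V_j$ are positive semidefinite and do not depend on $\alpha$.
\end{lemma}
\begin{proof}
Take second moments in $\bv_0=\bW_1\bv_1$ and substitute $\bW_1=I-\bar\alpha B+\bar\alpha(\bA_1-A)$ to obtain \eqref{eq:lyap}. The difference $Y$ of two solutions satisfies $Y=\E[\bW_1Y\bW_1^T]$ and $Y\one=0$. Iterating and using Lemma~\ref{lem:v} gives $Y=0$.

Let $\cP$ be the cone of positive semidefinite $Y$ with $Y\one=0$. Since $e^{-sB}\to\pi\one^T$ exponentially fast, $\mathsf R(Y)\triangleq\int_0^\infty e^{-sB}Ye^{-sB^T}ds$ maps $\cP$ into $\cP$. On the span of $\cP$ it is the inverse of $Y\mapsto BY+YB^T$. Thus \eqref{eq:lyap} reads $V=\bar\alpha V_1+\bar\alpha\mathsf P(V)$, where $V_1\triangleq\mathsf R(\mathsf N(\pi\pi^T))\in\cP$ and the linear map $\mathsf P(Y)\triangleq\mathsf R(BYB^T+\mathsf N(Y))$ preserves $\cP$. With $V_{j+1}\triangleq\mathsf P(V_j)$ we get $V-\sum_{j\le n}\bar\alpha^jV_j=\bar\alpha^n\mathsf P^n(V)\in\cP$. So the series converges. Its sum solves \eqref{eq:lyap} and therefore equals $V$.
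\end{proof}

The variable $\bz_n$ is a fixed function of $(\bA_m,\bx_m)_{m\ge n}$, and its conditional mean given $(\bA_m,\bx_m)_{m>n}$ is zero. The $\bz_n$ are thus stationary ergodic reverse martingale differences. Birkhoff's theorem and Lemma~\ref{lem:dec} with $p=1$ recover \eqref{eq:source}. Cuny and Merlev\`ede \cite[Cor.~2.5]{cuny} proved that if such differences are square integrable, then, on an enlarged probability space, their partial sums are a.s.\ within $o(\sqrt{i\log\log i})$ of the partial sums of i.i.d.\ centered Gaussians of the same variance. Lemma~\ref{lem:dec} with $p=2$ and Lemma~\ref{lem:cov} now give our first result.

\begin{theorem}[Exact Pathwise Rate]\label{thm:lil}
Let $\alpha\in[0,1)$ and $\E\|\bx\|_1^2<\infty$. On an enlarged probability space there are i.i.d.\ centered Gaussian variables $\bm\zeta_n$ of variance $\sigma_\alpha^2$ such that a.s., for all $k$,
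\[
\bl_{k,i}=i\ip{\pi}{d}+\sum_{n=1}^i\bm\zeta_n+o\big(\sqrt{i\log\log i}\big).
\]
In particular, for either sign,
\[
\limsup_{i\to\infty}\ \pm\frac{\bl_{k,i}-i\ip{\pi}{d}}{\sqrt{2i\log\log i}}=\sigma_\alpha\quad\text{a.s.}
\]
The variance, given by \eqref{eq:sigma} and \eqref{eq:lyap}, is a power series in $1-\alpha$ with nonnegative coefficients and constant term $\pi^T\Sigma\pi+\pi^T\Gamma\pi$.
\end{theorem}

For the standard algorithm $\bv_i=\pi$, and the variance is $\pi^T\Sigma\pi$. Random selection therefore adds at least $\pi^T\Gamma\pi$, whatever the value of $\alpha$.

\section{Analysis of the Deviation Probabilities}\label{sec:dev}
Our next aim is an asymptotic equivalent of $\bbP(\bl_{k,i}\le is)$. From now on we exclude one degenerate situation.

\begin{assumption}\label{as:data}
$\bx(k)-\bx(\ell)$ is nondegenerate for some $k,\ell$.
\end{assumption}

For mutually absolutely continuous likelihoods we have $\E e^{-\bx(k)}=1$, so this only rules out $\bx(1)=\dots=\bx(K)$ a.s.

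Let $\cD$ be the interior of $\{t:\E e^{t\bx(k)}<\infty\text{ for all }k\}$. It always contains $(-1,0)$. For $\operatorname{Re}z\in\cD$ and $w\in\Delta$, put $M_z(w)\triangleq\E e^{z\ip{w}{\bx}}$. For real $t\in\cD$, the function $M_t$ is positive, continuous and log-convex on $\Delta$. Define
\[
\bG_n\triangleq\bW_n\cdots\bW_1,\quad\bw_n\triangleq\bG_nw,\quad\bS_n\triangleq\sum_{m=1}^n\ip{\bw_m}{\bx_m},
\]
and $\cL_zf(w)\triangleq\E[M_z(\bw_1)f(\bw_1)]$, so that $\cL_z^nf(w)=\E[e^{z\bS_n}f(\bw_n)]$. For a fixed $i$ we may reverse time in \eqref{eq:rec}, as in \cite{inan}. This gives
\begin{equation}\label{eq:mgf}
\E e^{z\bl_{k,i}}=\cL_z^if_z(e_k),\qquad f_z(w)\triangleq e^{z\ip{w}{\lambda_0}}.
\end{equation}

For $t\in\cD$ let
\[
\bH_n(w)\triangleq\prod_{m=1}^nM_t(\bG_mw),\qquad Z_n\triangleq\max_{w\in\Delta}\E\bH_n(w).
\]
Each realization of $\bH_n$ is convex, so the maximum is attained at a vertex. The sequence $Z_n$ is submultiplicative. We may thus set
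\[
\Lambda(t)\triangleq\lim_n\tfrac1n\log Z_n=\inf_n\tfrac1n\log Z_n,\qquad\rho\triangleq e^{\Lambda(t)}.
\]
The function $\Lambda$ is convex. Since $\E\bG_m\pi=\pi$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Lambda(t)\ge\log M_t(\pi)\ge t\ip{\pi}{d}.
\end{equation}
For $t<0$ it follows that $\frac1{nt}\log Z_n\le\Lambda(t)/t\le\ip{\pi}{d}$. As $t\uparrow0$ the left side tends to $\min_w\frac1n\E\bS_n$, which tends to $\ip{\pi}{d}$ as $n\to\infty$. Hence
\begin{equation}\label{eq:slope}
\lim_{t\uparrow0}\Lambda(t)/t=\ip{\pi}{d}.
\end{equation}
All of this includes $\alpha=0$, where $\rho$ is the Perron root in \cite[Thm.~2]{inan}. In the rest of this section $\alpha\in(0,1)$.

A large tilt may favor histories in which a group of agents listens only to itself. Such a history does not by itself prevent agreement, because the other agents can still listen to that group. Preventing agreement requires a second closed group, which costs probability and contributes nothing to the tilt. The next lemma makes this precise.

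\begin{lemma}[Contraction under Every Tilt]\label{lem:key}
For every $t\in\cD$ and $\gamma\in(0,1]$ there are $C$ and $r<1$ such that
\[
\sup_{w\in\Delta}\E\big[\tau(\bG_n)^\gamma\bH_n(w)\big]\le C(r\rho)^n\quad\text{for all }n.
\]
\end{lemma}
\begin{proof}
Call a set $\cU$ of agents \emph{closed} at a given time if all its members pick agents in $\cU$. By irreducibility there is $q\in(0,1)$ such that each nonempty proper set is closed with probability at most $q$. The positive entries of $\bW_n$ are at least $\eta\triangleq\min(\alpha,\bar\alpha)$. Its diagonal is positive, so the support of $\bG_ne_j$ contains $j$ and is nondecreasing in $n$.

Cut time into blocks of a length $m$ to be chosen later. Call agent $j$ \emph{heavy} for $w$ if $w(j)>q^m$. A block with product $G$, entered with the vector $w$, is \emph{costly} if for every heavy $j$ some nonempty set is closed throughout the block and is disjoint from the support of $Ge_j$.

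\emph{Step 1: costly blocks have small weight.} Fix $j$ and a nonempty $\cU\not\ni j$. As long as $\bG_{n-1}e_j$ vanishes on $\cU$, the vector $\bG_ne_j$ involves only the columns of $\bW_n$ outside $\cU$. Hence $\bH_m(e_j)$, multiplied by the indicator that $\bG_me_j$ vanishes on $\cU$, is a function of the choices made outside $\cU$. It is therefore independent of the event that $\cU$ is closed $m$ times, whose probability is at most $q^m$. Now use $\bH_m(w)\le\sum_jw(j)\bH_m(e_j)$. The agents that are not heavy contribute at most $Kq^mZ_m$. A union bound over $\cU$ for the heavy ones gives, for all $w$,
\begin{equation}\label{eq:costly}
\E[\bH_m(w);\,\text{costly}]\le\delta Z_m,\qquad\delta\triangleq(K+2^K)q^m.
\end{equation}

\emph{Step 2: without contraction, many blocks are costly.} Let $m'\triangleq2\lceil K+(q\eta)^{-m}\rceil$. We claim that if $\tau(\bG_{m'm})=1$, then for any $w$ at least half of the first $m'$ blocks are costly.

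In this case two columns of $\bG_{m'm}$ have disjoint supports. Let $\cU_b$ and $\cU_b'$ be the supports of the same columns of $\bG_{bm}$, for $0\le b\le m'$. They are nonempty and nondecreasing in $b$, and hence disjoint. They change in at most $K$ blocks. In every other block both sets are closed throughout, since a choice leading out of a support would enlarge it.

The mass that $\bw_{bm}$ assigns to $\cU_b\cup\cU_b'$ is nondecreasing in $b$, because mass in this set is carried into $\cU_{b+1}\cup\cU_{b+1}'$. Consider a block in which the sets do not change and which is not costly. For some heavy $j$, the support of $Ge_j$ meets both sets. The sets are closed and disjoint, so $j$ belongs to neither. The mass therefore rises by at least $q^m\eta^m$ in this block. This can happen at most $(q\eta)^{-m}$ times, and the claim follows.

\emph{Step 3: summation.} Let $n=Nm'm$, and form $N$ groups of $m'$ blocks. If the product over a group has $\tau<1$, then any two of its columns share a positive coordinate, so $\tau\le1-\eta^{m'm}$. Either this holds for at least $N/2$ groups or, by Step~2, at least $Nm'/4$ blocks are costly. In the second case we sum over the at most $2^{Nm'}$ possible sets of costly blocks and condition block by block, using \eqref{eq:costly}. Provided that $\delta\le1$,
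\begin{multline*}
\E[\tau(\bG_n)^\gamma\bH_n(w)]\\
\le(1-\eta^{m'm})^{\gamma N/2}Z_n+\big(2\delta^{1/4}Z_m\big)^{Nm'}.
\end{multline*}
Since $Z_m=\rho^me^{o(m)}$ and $\delta$ decays exponentially in $m$, we can fix $m$ with $\delta\le1$ and $2\delta^{1/4}Z_m<\rho^m$. Both terms are then at most $C(r\rho)^n$. For general $n$, the fewer than $m'm$ remaining steps cost a constant factor.
\end{proof}

The following lemma takes the place of a non-lattice condition. Let $\cO$ be the set of vectors $Ge_1$, where $G$ ranges over the products of words. Note that $e_1=Te_1\in\cO$.

\begin{lemma}\label{lem:orbit}
(a) $\cO$ spans $\R^K$.
(b) For each $v\in\cO$ and $\epsilon>0$, some word has a product $G$ with $\|Gw-v\|_1<\epsilon$ for all $w\in\Delta$.
(c) If $y\in\R^K$ and $e^{\iota\ip{v}{y}}=1$ for all $v\in\cO$, then $y$ is a multiple of $\one$.
\end{lemma}
\begin{proof}
The span of $\cO$ contains $e_1$ and is invariant under every value of $\bW_1$. If it contains $e_k$ and $a_{\ell k}>0$, it contains $\alpha e_k+\bar\alpha e_\ell$ and hence $e_\ell$. This proves (a). For (b), write $v=G'e_1$ and take $G=G'T^n$ with $n$ large.

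For (c), fix $v\in\cO$ and let $b_n\triangleq\ip{T^n(v-e_1)}{y}$. Then $e^{\iota b_n}=1$ and $b_n\to0$, so $b_n=0$ from some index $N$ on. As $T$ is invertible, the Cayley--Hamilton theorem expresses $I$ as a linear combination of powers $T^n$ with $n\ge N$. Hence $b_0=0$. Thus $y-y(1)\one$ is orthogonal to $\cO$, and it vanishes by (a).
\end{proof}

Fix a compact interval $\cJ\subset\cD$, and choose $\gamma\in(0,1)$ so small that $\cJ/(1-\gamma)\subset\cD$. Let $\cB$ be the Banach algebra of complex $\gamma$-H\"older functions on $\Delta$. For real $a,b$ and $t=\operatorname{Re}z$,
\[
|e^{za}-e^{zb}|\le2|z|^\gamma|a-b|^\gamma\max(e^{ta},e^{tb}),
\]
and H\"older's inequality gives
\[
\E\big[\|\bx\|_1^\gamma e^{t\bx(k)}\big]\le(\E\|\bx\|_1)^\gamma\big(\E e^{t\bx(k)/(1-\gamma)}\big)^{1-\gamma}.
\]
So $z\mapsto M_z$ is locally bounded in $\cB$ on an open vertical strip containing $\cJ$. It is analytic at each $w$, so by Cauchy's estimates it is analytic as a $\cB$-valued map. Consequently $z\mapsto\cL_z$ is analytic in the operator norm.

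\begin{lemma}\label{lem:spec}
Let $t\in\cJ$. Then $\rho$ is an algebraically simple eigenvalue of $\cL_t$ on $\cB$, with an eigenfunction $h>0$. The rest of the spectrum lies in a disc of smaller radius. For real $u\ne0$, the spectral radius of $\cL_{t+\iota u}$ is less than $\rho$.
\end{lemma}
\begin{proof}
Let $\operatorname{Re}z=t$. Split $\cL_z^nf(w)-\cL_z^nf(w')$ into the change of $f(\bG_nw)$ and the change of $\prod_mM_z(\bG_mw)$. Since $|M_z|\le M_t$, Lemma~\ref{lem:key} bounds the first part, and
\[
\|\cL_z^nf\|_{\cB}\le C(r\rho)^n\|f\|_{\cB}+C_{n,z}\|f\|_\infty.
\]
The unit ball of $\cB$ is totally bounded for $\|\cdot\|_\infty$. Hennion's theorem \cite{hennion} states that these two facts bound the essential spectral radius by $r\rho$. Outside that radius, the spectrum therefore consists of isolated eigenvalues of finite multiplicity, which are poles of the resolvent. None exceeds $\rho$ in modulus, because $\|\cL_z^nf\|_\infty\le Z_n\|f\|_\infty$.

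For $\zeta>\rho$, the function $(\zeta-\cL_t)^{-1}1=\sum_n\zeta^{-n-1}\E\bH_n$ is nonnegative. Its values at the vertices add up to at least $\sum_n\zeta^{-n-1}Z_n\ge1/(\zeta-\rho)$. So it has a pole at $\rho$, and its leading Laurent coefficient is a nonzero $h\ge0$ with $\cL_th=\rho h$. If $h(w')=0$, then $h(\bG_nw')=0$ a.s., and Lemma~\ref{lem:key} gives
\[
\rho^nh(w)=\E\big[\bH_n(w)\big(h(\bG_nw)-h(\bG_nw')\big)\big]\le C(r\rho)^n
\]
for all $w$ and $n$. This would force $h=0$. Hence $h>0$.

Let $\bbQ_w$ be the law whose density on the first $n$ steps is
\begin{equation}\label{eq:Q}
e^{t\bS_n}h(\bw_n)/(\rho^nh(w)).
\end{equation}
Suppose $\cL_{t+\iota u}(hf)=\omega\rho\,hf$, where $|\omega|=1$ and $|f|$ attains its maximum $1$ at $w^*$. Then
\begin{equation}\label{eq:periph}
\omega^nf(w)=\E_{\bbQ_w}\big[e^{\iota u\bS_n}f(\bw_n)\big].
\end{equation}
At $w=w^*$ the left side has modulus one, so
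\begin{equation}\label{eq:phase}
e^{\iota u\bS_n}f(\bG_nw^*)=\omega^nf(w^*)\quad\text{a.s.}
\end{equation}

Let $u\ne0$. Replacing $\bx_n$ in \eqref{eq:phase} by an independent copy shows that $e^{\iota u\ip{Gw^*}{\bx-\bx'}}=1$ a.s.\ for the product $G$ of every word, where $\bx'$ is an independent copy of $\bx$. There are countably many words. By Lemma~\ref{lem:orbit}(b) and (c), $\bx-\bx'$ is a.s.\ a multiple of $\one$. This contradicts Assumption~\ref{as:data}.

Let $u=0$. By \eqref{eq:periph}, \eqref{eq:phase} and Lemma~\ref{lem:key},
\[
|f(w)-f(w^*)|\le\E_{\bbQ_w}|f(\bG_nw)-f(\bG_nw^*)|\le Cr^n.
\]
So $f$ is constant and $\omega=1$. Finally, $h>0$ makes $\rho^{-n}\cL_t^n$ bounded in the supremum norm, which excludes a Jordan block.
\end{proof}

We record two properties of $\bbQ_w$ that follow from \eqref{eq:Q}. First, given the selections, the $\bx_m$ are independent, and $\bx_m$ has the law of $\bx$ tilted by $e^{t\ip{\bw_m}{\bx}}$. Second, $M_t$ and $h$ are bounded above and away from zero, so
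\begin{equation}\label{eq:elliptic}
\bbQ_w(\bA_n=F'\mid\text{past})\ge c\quad\text{for every selection }F'.
\end{equation}
Let $\kappa\ge0$ be continuous on $\Delta$ and positive somewhere on $\cO$. By Lemma~\ref{lem:orbit}(b), a fixed word brings every vector into a region where $\kappa$ is bounded away from zero. By \eqref{eq:elliptic}, each successive block of the same length equals this word with conditional probability bounded away from zero. Therefore
\begin{equation}\label{eq:visits}
\E_{\bbQ_w}\exp\Big(-\sum_{m=1}^n\kappa(\bw_m)\Big)\le Cr^n.
\end{equation}

\begin{lemma}\label{lem:mgf}
$\Lambda$ is analytic on $\cD$ and $\Lambda''>0$. There are positive analytic functions $c_k$ on $\cD$ such that, uniformly on a complex neighborhood of $\cJ$,
\begin{equation}\label{eq:near}
\E e^{z\bl_{k,i}}=e^{i\Lambda(z)}\big(c_k(z)+O(r^i)\big).
\end{equation}
Uniformly for $t\in\cJ$ and $u$ in a compact subset of $\R\setminus\{0\}$,
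\begin{equation}\label{eq:far}
\big|\E e^{(t+\iota u)\bl_{k,i}}\big|\le Cr^ie^{i\Lambda(t)}.
\end{equation}
\end{lemma}
\begin{proof}
An isolated simple eigenvalue of an analytic family of operators, and its projection, vary analytically \cite[Ch.~VII]{kato}. By Lemma~\ref{lem:spec} we thus have $\cL_z^n=e^{n\Lambda(z)}(\Pi_z+O(r^n))$ near $\cJ$, with $\Pi_z$ analytic and of rank one. Now \eqref{eq:mgf} gives \eqref{eq:near} with $c_k(z)\triangleq\Pi_zf_z(e_k)$. For real $t$ we have $f_t\ge ch$, so $c_k(t)\ge ch(e_k)>0$.

For $u\neq0$, some power of $e^{-\Lambda(t)}\cL_{t+\iota u}$ has norm less than one. This persists near $(t,u)$, and compactness gives \eqref{eq:far}.

Finally, $\E_{\bbQ_w}e^{(z-t)\bS_n}=\cL_z^nh(w)/(\rho^nh(w))$. Differentiating the logarithm twice at $z=t$, with Cauchy's estimates for the remainder, gives $\Var_{\bbQ_w}(\bS_n)=n\Lambda''(t)+O(1)$. Conditioning on the selections shows that this variance is at least $\E_{\bbQ_w}\sum_{m\le n}\kappa(\bw_m)$, where $\kappa(v)\triangleq\partial_t^2\log M_t(v)$. This $\kappa$ is continuous, and it is positive whenever $\ip{v}{\bx}$ is nondegenerate. That happens somewhere on $\cO$, by Lemma~\ref{lem:orbit}(a) and Assumption~\ref{as:data}. By \eqref{eq:visits} and Jensen's inequality the variance grows linearly, so $\Lambda''(t)>0$.
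\end{proof}

Define the rate function $I_\alpha(s)\triangleq\sup_{t\in\cD}\,(ts-\Lambda(t))$.

\begin{theorem}[Exact Deviation Probabilities]\label{thm:exact}
Let $\alpha\in(0,1)$ and let Assumptions~\ref{as:net} and~\ref{as:data} hold. For $t\in\cD$ put $s\triangleq\Lambda'(t)$ and $\beta\triangleq|t|\sqrt{i\Lambda''(t)}$. If $t\le0$, then for all $k$,
\begin{equation}\label{eq:main}
\bbP(\bl_{k,i}\le is)=(1+o(1))\,c_k(t)\,e^{\beta^2/2}\Phi(-\beta)\,e^{-iI_\alpha(s)}.
\end{equation}
If $t\ge0$, the same holds for $\bbP(\bl_{k,i}\ge is)$. The $o(1)$ is uniform on compact subsets of $\cD$. For fixed $t\ne0$, the right side is asymptotic to
\begin{equation}\label{eq:br}
\frac{\Phi'(0)\,c_k(t)}{|t|\sqrt{i\Lambda''(t)}}\,e^{-iI_\alpha(s)}.
\end{equation}
\end{theorem}
\begin{proof}
We treat $t\le0$, the other case being symmetric. All estimates are uniform in $t\in\cJ$. Tilt the law of $\bl_{k,i}$ by $e^{t\bl_{k,i}}$. Put $b\triangleq\sqrt{i\Lambda''(t)}$, and let $\Psi$ and $\chi$ be the distribution function and the characteristic function of $(\bl_{k,i}-is)/b$ under the tilted law. Then
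\begin{equation}\label{eq:tilt}
\bbP(\bl_{k,i}\le is)=e^{-its}\,\E[e^{t\bl_{k,i}}]\int_{(-\infty,0]}e^{\beta y}\,d\Psi(y).
\end{equation}
By \eqref{eq:near}, the factor before the integral is $(1+o(1))c_k(t)e^{-iI_\alpha(s)}$.

For $|\xi|\le\epsilon b$, with $\epsilon$ small and $i$ large, \eqref{eq:near} and Taylor's formula give
\[
\log\chi(\xi)=-\frac{\xi^2}2+\frac{a_1\iota\xi+a_3(\iota\xi)^3}{\sqrt i}+O\Big(\frac{\xi^2+\xi^4}i\Big),
\]
where $a_1,a_3$ are real and bounded in $i$ and $t$. Let
\[
\widetilde\Psi(y)\triangleq\Phi(y)-i^{-1/2}\big(a_1+a_3(y^2-1)\big)\Phi'(y).
\]
Its Fourier--Stieltjes transform is $\widetilde\chi(\xi)=e^{-\xi^2/2}(1+i^{-1/2}(a_1\iota\xi+a_3(\iota\xi)^3))$. After decreasing $\epsilon$, we have
\[
|\chi(\xi)-\widetilde\chi(\xi)|\le Ci^{-1}(\xi^2+\xi^6)e^{-\xi^2/4},\qquad|\xi|\le\epsilon b.
\]
For any fixed $R$, both transforms are exponentially small in $i$ on $\epsilon b\le|\xi|\le Rb$, by \eqref{eq:far}. Esseen's inequality \cite[Ch.~V]{petrov} states that, with an absolute constant $C$,
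\[
\|\Psi-\widetilde\Psi\|_\infty\le C\int_{-Rb}^{Rb}\frac{|\chi-\widetilde\chi|}{|\xi|}\,d\xi+\frac{C\|\widetilde\Psi'\|_\infty}{Rb}.
\]
Since $R$ is arbitrary, $\|\Psi-\widetilde\Psi\|_\infty=o(i^{-1/2})$. Integrating by parts for the difference $\Psi-\widetilde\Psi$, we find that the integral in \eqref{eq:tilt} equals
\[
e^{\beta^2/2}\Phi(-\beta)+O\Big(\frac{i^{-1/2}}{1+\beta}\Big)+o(i^{-1/2}).
\]
The first term is at least $c/(1+\beta)$, and $\beta=O(\sqrt i)$, so it dominates the other two. This proves \eqref{eq:main}. Mills' ratio gives \eqref{eq:br}.
\end{proof}

By \eqref{eq:slope} and convexity, $\Lambda'(t)\uparrow\ip{\pi}{d}$ as $t\uparrow0$. So with finite $d$ alone, the theorem covers an open interval of thresholds that ends at $\ip{\pi}{d}$. If $0\in\cD$, the single formula \eqref{eq:main} covers Gaussian, moderate and large deviations. If $\cD=\R$, as in \cite[Thm.~2]{inan}, it covers the whole interior of $\{I_\alpha<\infty\}$. On $\Lambda'(\cD)$ the rate function is analytic and strictly convex. This differs from the symmetric networks of \cite{bajovic}, whose rate functions are convex envelopes and can contain straight segments.

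We now restore the index $\theta$. Let $\mathcal E_{k,i}$ be the event that $\theta^\circ$ is not the unique maximizer of $\bm\mu_{k,i}$.

\begin{corollary}[Error Probability]\label{cor:err}
Let $\alpha\in(0,1)$. Suppose that each agent's likelihoods are mutually absolutely continuous, and that no two hypotheses have the same likelihoods at all agents. Suppose also that, for every $\theta\ne\theta^\circ$, Assumption~\ref{as:data} holds and
\begin{equation}\label{eq:steep}
(-\infty,0)\subset\cD,\qquad\bbP(\ip{\pi}{\bx}<0)>0.
\end{equation}
Then $\Lambda_\theta$ has a unique minimizer $t_\theta<0$, and
\[
\bbP(\mathcal E_{k,i})=(1+o(1))\sum_{\theta\ne\theta^\circ}\frac{\Phi'(0)\,c_{k,\theta}(t_\theta)}{|t_\theta|\sqrt{i\Lambda_\theta''(t_\theta)}}\,e^{i\Lambda_\theta(t_\theta)}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:jensen} and \eqref{eq:steep}, $\Lambda_\theta(t)\to\infty$ as $t\to-\infty$. Assumption~\ref{as:data} gives $\ip{\pi}{d}>0$, so \eqref{eq:slope} and strict convexity yield $t_\theta$. Theorem~\ref{thm:exact} with $s=0$ gives each summand. As in \cite{carpentiero}, Bonferroni's inequality reduces the proof to showing that simultaneous errors for two hypotheses $\theta\ne\theta'$ are negligible.

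Put $\by\triangleq t_\theta\bx_\theta$ and $\by'\triangleq t_{\theta'}\bx_{\theta'}$. Let $M$, $M'$ and $\bar M$ be the moment generating functions of $\by$, $\by'$ and $(\by+\by')/2$ on $\Delta$. Let $\rho$ and $\rho'$ be the eigenvalues belonging to $M$ and $M'$. By Chernoff's bound, a simultaneous error has probability at most $C\,\E\prod_{m\le i}\bar M(\bw_m)$, with $w=e_k$.

If $\by-\by'$ is nondegenerate, then $\kappa\triangleq\log(MM'/\bar M^2)$ is nonnegative, and it is positive somewhere on $\cO$ by Lemma~\ref{lem:orbit}(a). The Cauchy--Schwarz inequality and \eqref{eq:visits} give the bound $C(r\rho\rho')^{i/2}$.

Otherwise $\bx_{\theta'}=a\bx_\theta+b$ a.s.\ for a constant vector $b$, and by symmetry we may take $a\ge1$. Then $e^{b(\ell)}=\E e^{-a\bx_\theta(\ell)}\ge1$ for all $\ell$. The value $a=1$ would make the two hypotheses identical. So $a>1$, and $b\ne0$ by the strict form of Jensen's inequality. Now $\bar M=Me^{-\kappa}$ with $\kappa(w)\triangleq|t_{\theta'}|\ip{w}{b}/2$, and \eqref{eq:visits} gives the bound $C(r\rho)^i$. Both bounds are exponentially smaller than $\max(\rho,\rho')^i$.
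\end{proof}

The second condition in \eqref{eq:steep} follows from the other hypotheses when the data are independent across agents.

\section{The Effect of the Confidence Weight}
We now write $\Lambda_\alpha$ for $\Lambda$ and compare different weights. A more confident update is the average of a less confident one and of no update at all. This coin-tossing representation was used for deterministic matrices by DeMarzo, Vayanos and Zwiebel \cite{demarzo}. We combine it with the following inequality.

\begin{lemma}[Finner's Inequality \cite{finner}]\label{lem:finner}
Let $\bm X_1,\dots,\bm X_n$ be independent. For $b$ in a finite set, let $\bm g_b\ge0$ be a function of $(\bm X_m)_{m\in\mathcal S_b}$, and let the numbers $p_b>0$ satisfy $\sum_{b:\,m\in\mathcal S_b}p_b=1$ for each $m$. Then $\E\prod_b\bm g_b^{p_b}\le\prod_b(\E\bm g_b)^{p_b}$.
\end{lemma}

\begin{theorem}[Strict Monotonicity]\label{thm:mono}
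Under Assumptions~\ref{as:net} and~\ref{as:data}, for all $0\le\alpha'<\alpha<1$ and $t\in\cD\setminus\{0\}$,
\[
\Lambda_{\alpha'}(t)>\Lambda_\alpha(t)>\log\E e^{t\ip{\pi}{\bx}}.
\]
\end{theorem}
\begin{proof}
Let $\bW_n'$, $\bw_n'$ and $Z_n'$ refer to the weight $\alpha'$. Put $\varphi\triangleq\log M_t$ and $p\triangleq(1-\alpha)/(1-\alpha')\in(0,1)$, so that $\bW_n=(1-p)I+p\bW_n'$. Let $\bb_1,\bb_2,\dots$ be i.i.d.\ Bernoulli$(p)$ coins, independent of the choices, and let $\E_b$ average over the coins only. Set $\hat\bw_0\triangleq w$. Let $\hat\bw_m\triangleq\bW_m'\hat\bw_{m-1}$ if $\bb_m=1$, and $\hat\bw_m\triangleq\hat\bw_{m-1}$ otherwise. Then $\E_b\hat\bw_m=\bw_m$, and convexity gives
\[
\bJ_m\triangleq\E_b\varphi(\hat\bw_m)-\varphi(\bw_m)\ge0.
\]

For a coin sequence $b\in\{0,1\}^n$, let $\bm f_b\triangleq\sum_{m=1}^nb_m\varphi(\hat\bw_{m-1})$. The coin $\bb_m$ is independent of $\hat\bw_{m-1}$, so
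\[
\E_b\bm f_{\bb}=p\sum_{m=0}^{n-1}\big(\varphi(\bw_m)+\bJ_m\big).
\]
For fixed $b$ with $|b|$ ones, $\bm f_b$ depends only on the $\bA_m$ with $b_m=1$, and it has the law of $\sum_{j=0}^{|b|-1}\varphi(\bw_j')$. Since $\varphi$ is bounded, $\E e^{\bm f_b}\le CZ_{|b|}'$. Apply Lemma~\ref{lem:finner} with $\bm g_b=e^{\bm f_b}$ and $p_b=\bbP(\bb=b)/p$, omitting $b=0$, for which $\bm g_b=1$. This gives
\begin{align}
\E\exp\sum_{m=0}^{n-1}\big(\varphi(\bw_m)+\bJ_m\big)&\le\exp\Big(\tfrac1p\E_b\log\big(CZ_{|\bb|}'\big)\Big)\notag\\
&=e^{n\Lambda_{\alpha'}(t)+o(n)},\label{eq:finner}
\end{align}
because $\log Z_j'=j\Lambda_{\alpha'}(t)+o(j)$ and $\E_b|\bb|=pn$.

Next we find a word after which $\bJ_m$ is bounded away from zero. Take a shortest path $1=k_0,\dots,k_l$ such that $\bx(k_l)-\bx(1)$ is nondegenerate. Let $F'$ be a selection in which each $k_{j-1}$ picks $k_j$. The vector $y\triangleq(\alpha'I+(1-\alpha')F')^le_1$ is supported on the path, and $y(k_l)>0$. By the minimality of the path, $\ip{y-e_1}{\bx}$ is nondegenerate. Since $t\ne0$, the strict Cauchy--Schwarz inequality gives
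\begin{equation}\label{eq:mid}
\varphi(y)+\varphi(e_1)-2\varphi\big(\tfrac{y+e_1}2\big)>0.
\end{equation}

Suppose that the selections up to time $m$ end with $m_0$ copies of $F$ followed by $l$ copies of $F'$. Condition on the coins before this word. If all coins within the word equal one, $\hat\bw_m$ is close to $y$. If only the first $m_0$ do, it is close to $e_1$. By \eqref{eq:tree} for $\alpha'$, both approximations are uniform in the past. We can thus fix $m_0$ so that these two values satisfy \eqref{eq:mid} with a fixed margin $\delta_0>0$. Each of the two coin patterns has probability at least $p_0\triangleq\min(p,1-p)^{m_0+l}$. Moving mass $p_0$ from each value to their midpoint preserves the mean of $\hat\bw_m$ and lowers the mean of $\varphi(\hat\bw_m)$ by at least $p_0\delta_0$. Jensen's inequality for the modified law then gives $\bJ_m\ge p_0\delta_0$.

Let $\bbQ_w$ be the law \eqref{eq:Q} for the weight $\alpha>0$. By \eqref{eq:elliptic}, the expected number of occurrences of the word grows linearly, so $\E_{\bbQ_w}\sum_{m<n}\bJ_m\ge c'n$ for some $c'>0$ and all large $n$. The left side of \eqref{eq:finner} is therefore at least
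\[
c\,e^{n\Lambda_\alpha(t)}\,\E_{\bbQ_w}e^{\sum_{m<n}\bJ_m}\ge c\,e^{n(\Lambda_\alpha(t)+c')}.
\]
This proves the first inequality. Applying it to $\alpha$ and $(1+\alpha)/2$, and then using \eqref{eq:jensen}, gives the second.
\end{proof}

The error exponent of the standard algorithm against $\theta$ is $-\inf_t\log\E e^{t\ip{\pi}{\bx}}$; see \cite{lalitha,book}. Under \eqref{eq:steep}, relations \eqref{eq:jensen} and \eqref{eq:slope} show that each $\Lambda_\alpha$, including $\Lambda_0$, attains its minimum at a negative $t$. Theorem~\ref{thm:mono} at these minimizers gives the following.

\begin{corollary}[Cost of Randomization]\label{cor:mono}
Under Assumptions~\ref{as:net} and~\ref{as:data} and condition \eqref{eq:steep}, the error exponent $I_\alpha(0)$ is strictly increasing on $[0,1)$. For every $\alpha$ it is strictly smaller than the exponent of the standard algorithm.
\end{corollary}

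\section{A Special Case: Uniform Sampling}
Let $a_{\ell k}=1/K$ for all $\ell,k$, and let the data be independent across agents. Then $B$ is an orthogonal projection and $\mathsf N(X)=\tr(X)B/K$. We may take $g=d$, so $\Gamma=s_d^2I$ with $s_d^2\triangleq\frac1K\sum_k(d(k)-\ip{\pi}{d})^2$. Equation \eqref{eq:lyap} is solved by a multiple of $B$, and \eqref{eq:sigma} becomes
\[
\sigma_\alpha^2=\frac{1+\alpha}{1+(2K-1)\alpha}\Big(\frac{\tr\Sigma}K+s_d^2\Big).
\]
Raising $\alpha$ from $0$ toward $1$ thus reduces the variance by a factor approaching $K$, with no additional messages.

For an illustration, take the Gaussian model of \cite{inan}, with unit variances and mean shifts $(3,8,0,0,3,0,3,0,0,0)$, on this network. Then $\ip{\pi}{d}=4.55$, $\tr\Sigma=91$ and $s_d^2=87.7725$. The formula gives the values below, all for the same rate $4.55$.
\begin{center}
\begin{tabular}{c|cccc|c}
$\alpha$&$0$&$0.1$&$0.5$&$0.9$&standard\\\hline
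variance&$96.87$&$36.74$&$13.84$&$10.17$&$0.91$
\end{tabular}
\end{center}

\section{Discussion}
The rate $\ip{\pi}{d}$ conceals a strict ordering of the algorithms. Replacement has the smallest error exponent, every increase in confidence improves it, and no confidence weight matches full communication. These comparisons hold for fixed $\alpha$ as $i\to\infty$. Mixing slows down as $\alpha\to1$, and we have not quantified the $o(1)$ in Theorem~\ref{thm:exact}, so the best weight for a given horizon remains open. Lemma~\ref{lem:key} relies on the independence of the agents' choices. It does not cover symmetric gossip, where closing a group also closes its complement.

\begin{thebibliography}{99}
\bibitem{jadbabaie} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol.~76, 2012.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
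\bibitem{lalitha} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{book} V. Matta, V. Bordignon, and A. H. Sayed, \emph{Social Learning: Opinion Formation and Decision-Making over Graphs}. Now Publishers, 2025.
\bibitem{inan} Y. \.Inan, M. Kayaalp, E. Telatar, and A. H. Sayed, ``Social learning under randomized collaborations,'' arXiv:2201.10957, 2022.
\bibitem{bajovic} D. Bajovi\'c, ``Inaccuracy rates for distributed inference over random networks with applications to social learning,'' arXiv:2208.05236, 2022.
\bibitem{huang} B. Huang and I-H. Wang, ``On the price of decentralization in decentralized detection,'' arXiv:2409.00728, 2024.
\bibitem{scala} F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176, 2026.
\bibitem{carpentiero} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
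\bibitem{bahadur} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.
\bibitem{hh} H. Hennion and L. Herv\'e, \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}. Springer, 2001.
\bibitem{jiang} Y. Jiang and Y.-L. Ye, ``Ruelle operator theorem for nonexpansive systems,'' arXiv:0903.0876, 2009.
\bibitem{touri} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{gordin} M. I. Gordin, ``The central limit theorem for stationary processes,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~188, 1969.
\bibitem{cuny} C. Cuny and F. Merlev\`ede, ``Strong invariance principles with rate for `reverse' martingale differences and applications,'' \emph{J. Theoret. Probab.}, vol.~28, 2015; arXiv:1209.3677.
\bibitem{hennion} H. Hennion, ``Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens,'' \emph{Proc. Amer. Math. Soc.}, vol.~118, 1993.
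\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{demarzo} P. M. DeMarzo, D. Vayanos, and J. Zwiebel, ``Persuasion bias, social influence, and unidimensional opinions,'' \emph{Quart. J. Econ.}, vol.~118, 2003.
\bibitem{finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.
\end{thebibliography}

\end{document}
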